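# A Counting Proof for One-Pass Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Barutcuoglu, Long and Servedio on boosting with a *single pass* over diverse base classifiers.

We first prove one elementary tail inequality. It bounds both the number of diverse classifiers that the booster would refuse in a given round and, through Freund's argument, the error of the final vote.

We then show that the booster rarely runs out of classifiers by counting the orderings on which it does. The proof uses no martingales and no imported lemmas. It applies to the original algorithm and gives better constants.

## 1 Introduction

A boosting algorithm repeatedly reweights its examples and looks for a base classifier that beats random guessing under the current weights. When the pool of base classifiers is large, searching all of it in every round is costly. A one-pass booster instead reads the pool once, and decides on the spot whether to keep each classifier.

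Dasgupta and Long [4] considered pools that contain $k$ unknown classifiers, each with advantage $\gamma$, whose mistakes are independent. They showed that Freund's Boost-by-Majority algorithm [5], with a full search in every round, reaches error roughly $\exp(-\Omega(\gamma^2k))$. The main theorem of Barutcuoglu, Long and Servedio [1, Theorem 5] says that, for constant $\gamma$, one pass in random order achieves such a bound with probability $1-2^{-\Omega(k)}$.

The difficulty is to show that the pool does not run out, since the weights depend on earlier choices and a skipped classifier is lost for good. The proof in [1], which is the only earlier one we know of, does this in four steps. It quotes a lemma of [4] that supplies one acceptable classifier, and applies it to all subsets of a fixed size to get many. It then shows that enough of these are still unread for a truncated count of skips to be a supermartingale. Finally it applies Azuma's inequality. A second quoted lemma bounds the error of the vote.

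**Contributions.** We replace these four steps with one inequality and a count. The inequality (Lemma 2) is applied directly to the set of diverse classifiers that a round would skip, and shows that this set has at most $k/16$ members. So when an ordering is built from left to right, there are only $k/16$ ways to fill a position at which a diverse classifier is skipped. Running out requires $3k/4$ such positions, and multiplying the numbers of choices finishes the argument. There is no need to keep track of which classifiers remain unread, or to compute any conditional probability of a skip. The same inequality supplies the tail bound for the final vote, so no other concentration result is needed.

The algorithm, and the plan of showing that most diverse classifiers are acceptable in each round, come from [1]. The telescoping argument for the error of the vote is Freund's [5], and we give it in full. Lemma 2 is proved by Chernoff's exponential moment method [3]. It is a form of a familiar principle, that a set of large measure can bias only a few independent bits, which appears in work of Talagrand [8] and Chang [2] (see also [6]). Counting bad outcomes through short descriptions is a standard technique, surveyed in [7]. Our contribution is to use these tools to shorten the analysis.

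## 2 Analyzing one-pass boosting by counting

Let $\mathcal D$ be a distribution over $X\times\{-1,1\}$, and let $H$ be a finite set of base classifiers $h:X\to\{-1,1\}$. The *advantage* of $h$ under a distribution is $\Pr[h(x)=y]-\frac12=\frac12\mathbf E[yh(x)]$.

**Definition 1 ([1, 4])** *Let $\gamma>0$. A set $G$ of classifiers is* diverse and $\gamma$-good *for $\mathcal D$ if, for $(x,y)\sim\mathcal D$, the signs $yg(x)$, $g\in G$, are mutually independent and each has mean at least $2\gamma$.*

The algorithm of [1] is called *Picky-One-Pass Boost-by-Majority* (POPBM). Its parameters are $\alpha$, $T$ and $\epsilon$, and it is not told $G$.

1. List $H$ in uniformly random order.

2. For $t=1,\dots,T$:

   (a) Let $r_t(x,y)$ count the classifiers among $h_1,\dots,h_{t-1}$ that are correct on $(x,y)$. Put
   $$w_t(x,y)=\Pr\Big[r_t(x,y)+\mathrm{Bin}\big(T-t,\tfrac12+\alpha\big)=\lfloor T/2\rfloor\Big],\qquad Z_t=\mathbf E_{\mathcal D}[w_t],$$
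   where the probability is over the binomial variable only.

   (b) If $Z_t\ge\epsilon/T$, let $\mathcal D_t=w_t\mathcal D/Z_t$ and resume reading the list. *Skip* each classifier whose advantage under $\mathcal D_t$ is less than $\alpha$, and *accept* as $h_t$ the first one that is not skipped.

   (c) If $Z_t<\epsilon/T$, read nothing and let $h_t$ be the constant $1$.

3. If the list is used up before $h_T$ has been set, *abort*. Otherwise output the majority vote of $h_1,\dots,h_T$.

As in [1], the algorithm computes $Z_t$ and the advantages exactly. We count a tied vote as an error.

(We have corrected two indexing slips in the pseudocode of [1]. The bound $T$ in its loop condition belongs on the round number, as its proof assumes, and not on the position in the list. Also, its weights use $T-t-1$ binomial trials, which is the formula above for rounds numbered from $0$.)

The following lemma says that a weight function that pulls the mean of an independent sum far down must have small total weight.

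**Lemma 2** *Let $\beta>0$, and let $S$ be a sum of $m\ge0$ independent $\pm1$ variables, each with mean at least $2\beta$. Let $w$ be any $[0,1]$-valued random variable on the same probability space. If $\mathbf E[wS]\le\frac{\beta m}{2}\mathbf E[w]$, then $\mathbf E[w]\le e^{-\beta^2m}$.*

**Proof:** Each summand $\xi$ satisfies
$$\mathbf E[e^{-\beta\xi}]\le\cosh\beta-2\beta\sinh\beta=\sum_{j\ge0}\frac{(1-4j)\beta^{2j}}{(2j)!}\le1-\tfrac32\beta^2\le e^{-3\beta^2/2}.$$
Let $u=\beta^2m/2-\beta S$. The hypothesis says that $\mathbf E[wu]\ge0$, and pointwise $w(1+u)\le we^u\le e^u$. Hence, by independence,
$$\mathbf E[w]\le\mathbf E[w(1+u)]\le\mathbf E[e^u]\le e^{\beta^2m/2}\,e^{-3\beta^2m/2}=e^{-\beta^2m}.\qquad\square$$

We can now prove the theorem of [1], with explicit constants.

**Theorem 3** *Suppose that $H$ has a subset $G$ of size $k\ge1$ that is diverse and $\gamma$-good for $\mathcal D$. Run POPBM with*
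$$\alpha=\gamma/4,\qquad T=\lceil k/4\rceil,\qquad \epsilon=Te^{-\gamma^2k/16}.$$
*With probability at least $1-2^{-k/2}$, it outputs a classifier whose error under $\mathcal D$ is at most*
$$e^{-\gamma^2k/64}+\lceil k/4\rceil\,e^{-\gamma^2k/16}.\tag{1}$$
*This is at most $2e^{-\gamma^2k/64}$ whenever $\gamma^2k\ge22\ln k$. In particular, for constant $\gamma$ the error is $\exp(-\Omega(\gamma^2k))$.*

**Proof:** The probability bound is the content of the following claim, which we prove last.

**Claim 4** *POPBM aborts with probability at most $(e/4)^k\le2^{-k/2}$.*

Fix a run that does not abort. Following [5], we start from a vote of $T$ biased coins and replace the coins by $h_1,\dots,h_T$, one at a time. Let $c_1,\dots,c_T$ be $\pm1$ variables with mean $2\alpha$, independent of one another and of $(x,y)\sim\mathcal D$. For $0\le t\le T$ put
$$P_t=\Pr\big[yh_1(x)+\dots+yh_t(x)+c_{t+1}+\dots+c_T\le0\big].$$
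The error of the output is $P_T$. Lemma 2, with $\beta=\alpha$, $S=c_1+\dots+c_T$ and $w=\mathbf 1[S\le0]$, gives $P_0\le e^{-\alpha^2T}$.

The sums defining $P_{t-1}$ and $P_t$ differ only in their $t$th term. This term decides whether the sum is positive precisely when $\lfloor T/2\rfloor$ of the other terms equal $+1$. Given $(x,y)$, that event has probability $w_t(x,y)$. Therefore
$$P_t-P_{t-1}=\mathbf E_{\mathcal D}\Big[w_t(x,y)\Big(\mathbf 1[h_t(x)\ne y]-\big(\tfrac12-\alpha\big)\Big)\Big].$$
If $Z_t\ge\epsilon/T$, this is at most $0$, because $h_t$ has error at most $\frac12-\alpha$ under $\mathcal D_t$. Otherwise it is at most $Z_t<\epsilon/T$. Summing over $t$ gives $P_T\le e^{-\alpha^2T}+\epsilon$, which is at most (1). If $\gamma^2k\ge22\ln k$, then $\lceil k/4\rceil\le k\le e^{3\gamma^2k/64}$, so the second term of (1) is at most the first. (Theorem 3) $\square$

**Proof of Claim 4:** Consider any round in which the list is read, so that $Z_t\ge\epsilon/T=e^{-\gamma^2k/16}$. Let $B$ consist of all members of $G$, read or unread, whose advantage under $\mathcal D_t$ is less than $\gamma/4$. The sum $S=\sum_{g\in B}yg(x)$ satisfies
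$$\mathbf E_{\mathcal D}[w_tS]=Z_t\,\mathbf E_{\mathcal D_t}[S]\le\tfrac{\gamma|B|}{2}Z_t.$$
Lemma 2, applied under $\mathcal D$ with $\beta=\gamma$ and $w=w_t$, gives $Z_t\le e^{-\gamma^2|B|}$. Thus
$$|B|\le k/16.\tag{2}$$

Now fix the position of every classifier outside $G$. The $k!$ orderings $g_1,\dots,g_k$ of $G$ in the remaining positions are equally likely, and each determines the run. An aborting run reads all of $G$ and accepts at most $T-1<k/4$ classifiers. So its set $J=\{j: g_j\text{ is skipped}\}$ has more than $3k/4$ elements.

We count the aborting orderings with a given $J$ by choosing $g_1,g_2,\dots$ in turn. Once $g_1,\dots,g_{j-1}$ are chosen, the whole list before the position of $g_j$ is known. This determines whether that position is read and, if it is, the distribution $\mathcal D_t$ and the set $B$ in force at that time. For $j\in J$ we must choose $g_j\in B$, so by (2) there are at most $k/16$ choices. For $j\notin J$ there are at most $k$. The number of orderings is therefore at most $k^k16^{-|J|}\le(k/8)^k$.

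There are at most $2^k$ sets $J$, and $k!\ge(k/e)^k$. So, wherever the classifiers outside $G$ are placed,
$$\Pr[\text{abort}]\le\frac{2^k(k/8)^k}{(k/e)^k}=\Big(\frac e4\Big)^k.\qquad\square$$

**Comparison of constants.** The proof in [1] takes $\alpha=\gamma/4$, $T=k/64$ and $\epsilon=\frac{3k}{8\gamma}e^{-\gamma^2k/16}$, and bounds the error by $e^{-\gamma^2k/512}+\epsilon$. For $k\ge2$, each term of (1) is smaller than the corresponding term there. Our argument also covers that parameter setting. The proof of Claim 4 needs only $\alpha=\gamma/4$, $T\le\lceil k/4\rceil$ and $\epsilon/T\ge e^{-\gamma^2k/16}$, and the error bound $e^{-\alpha^2T}+\epsilon$ holds for every $T$ and $\epsilon>0$.
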